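\documentclass[conference]{IEEEtran}
\IEEEoverridecommandlockouts
\onecolumn
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}
\title{The Gain of Quasi Linear Codes in\\ Interference Channels over Prime Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirani and Pradhan showed that quasi linear codes can tell the channel coefficient $2$ from the coefficient $1$, which linear codes over a prime field cannot do. We ask how much this ability is worth. Consider the noiseless $K$-user Interference Channel (IC) over $\F_q$, $q$ an odd prime, with direct gains $2$ and cross gains $1$. Linear codes achieve sum-rate at most $\log q$. We prove that no code exceeds $2\log q$, for any $K$, and that quasi linear codes approach $2\log q$ as $K\to\infty$. For an integer direct gain $2\le g\le q-1$, the limiting sum capacity lies between $g\log q$ and $\frac{g^2}{2}\log q$. Every fully connected IC over $\F_q$ has sum capacity at most $(q-1)\sqrt{2K}\log q$. Finally, in the three user example of Shirani and Pradhan with symmetric noise at the third decoder, we show that the rate lost by user 3 is positive for all codes, but can be made a vanishing fraction of the rate of user 2 as that rate tends to zero.
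\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} encoder in an interference network has two tasks. Its signal must stand out at its own decoder, and it should merge with the other interfering signals at the remaining decoders. Interference alignment \cite{CJ} reconciles these tasks when the channel has enough diversity. For instance, with suitably time-varying gains over a finite field, every user can keep half of its point-to-point rate \cite{NGJV}. A constant channel over a prime field has no such diversity. Scaling does not change a subspace, so linear codes which are aligned at one decoder are aligned at all of them \cite{KJ}.

Shirani and Pradhan \cite{SP} introduced Nested Quasi Linear Codes (NQLC) to get around this obstacle, and showed through a three user example that they improve on the coset code scheme of \cite{PSP}. After rescaling, their example has a simple form: user 2 has coefficient $1$ at the decoder where it should align, and coefficient $2$ at the decoder where it should stand out. This suggests a question. Suppose that all of $K$ users are in this position, so that
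\begin{equation}\label{eq:two}
Y_j=2X_j+\sum_{i\ne j}X_i,\qquad j\in[1,K].
\end{equation}
Do the gains of the users accumulate as $K$ grows, and can some other code gain more than NQLC's?

We show that the largest gain over linear codes tends to a factor of exactly two, and that NQLC's attain this limit (Theorem \ref{thm:main}). The converse writes $Y_j$ as the sum of two virtual outputs, each of which contains $X_j$ with coefficient one. The same idea bounds the sum capacity of every fully connected IC over a fixed odd prime field by $O(\sqrt K)$ (Theorem \ref{thm:outer}). We also return to the example of \cite{SP}. Under a symmetry assumption on one of the noises, we prove that its tradeoff holds for all codes and has unbounded slope (Theorem \ref{thm:three}).

The closest earlier results concern the degrees of freedom (DoF) of the Gaussian IC. Etkin and Ordentlich \cite{EO} proved that nonzero rational gains give fewer than $K/2$ DoF when $K>2$. Wu, Shamai and Verd\'u \cite{WSV} and Stotz and B\"olcskei \cite{SB} sharpened such bounds using entropy inequalities for sums. These converses are obtained from three user subchannels, so they grow linearly in $K$. The diversity bounds of \cite{LO} apply to vector space schemes. Recently, Sun \cite{Sun} proved a converse for all codes in a three user distributed computation problem whose cross-ratio lies in the prime field. To our knowledge, no bound sublinear in $K$ was known for arbitrary codes on (\ref{eq:two}), over $\F_q$ or over the reals. Our argument covers the real case too, where the DoF are at most $2$ and tend to $2$ (Corollary \ref{cor:gauss}).

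Section \ref{sec:not} fixes the model, and Section \ref{sec:gain} states the results for the two examples. The outer bounds are derived in Section \ref{sec:outer} and the codes are constructed in Section \ref{sec:code}. Section \ref{sec:con} lists what remains open.

\section{Problem Statement and Notation}\label{sec:not}
Throughout, $q$ is an odd prime, logarithms are natural, and $[1,m]=\{1,\dots,m\}$. Integers act on $\F_q$ by repeated addition. Vectors are written in bold, and $A_\epsilon^k(U)$ is the set of typical sequences of length $k$ for $U$. A Bernoulli($p$) variable equals $1$ with probability $p$ and $0$ otherwise. Its entropy is at most $p(\log\frac1p+1)$.

\begin{Definition}
An additive $K$-user IC over $\F_q$ has outputs $Y_j=\sum_i h_{ji}X_i+Z_j$, $j\in[1,K]$. The gains $h_{ji}\in\F_q$ are constant, and the noises $Z_j$ are memoryless and independent of the inputs. The channel is \emph{fully connected} if all gains are nonzero. The messages are independent and uniform, and decoder $j$ wants message $j$. A rate tuple is achievable if it is approached by codes whose average error probability tends to zero.
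\end{Definition}

\begin{Definition}
For an integer $g\in[2,q-1]$, let $C_K(g)$ be the sum capacity of the noiseless channel $Y_j=gX_j+\sum_{i\ne j}X_i$. Since users may stay silent, $C_K(g)$ is nondecreasing in $K$.
\end{Definition}

\begin{Definition}[\cite{SP}]
A coset code is a translate of a subspace of $\F_q^n$. Given a $k\times n$ matrix $G$ and random variables $U_i$ on $\F_q$, the codes $\{\mathbf uG\,|\,\mathbf u\in A^k_\epsilon(U_i)\}$, $i\in[1,K]$, form a family of NQLC's. As in \cite[App.~B]{SP}, each encoder may use a subset of its code.
\end{Definition}

For independent random vectors $\bX,\bA$ on $\F_q^n$, we write
\begin{equation*}
\rho(\bX;\bA)\triangleq I(\bX;\bX+\bA)=H(\bX+\bA)-H(\bA).
\end{equation*}
This quantity depends only on the two distributions. It is small when $\bX$ is aligned with $\bA$.

\section{The Gain over Linear Codes}\label{sec:gain}
\subsection{Many Users}
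The baseline is the following known fact (see \cite{KJ}).

\begin{Lemma}\label{lem:lin}
On a noiseless fully connected IC over $\F_q$, coset codes achieve sum-rate at most $\log q$.
\end{Lemma}
\begin{IEEEproof}
Let code $i$ be a translate of the subspace $\mathcal L_i$. Given the output of decoder $j$, its codeword is uniform on a coset of $\mathcal L_j\cap\sum_{i\ne j}\mathcal L_i$. If the error probability is below $1/2$, all these intersections are trivial. Then the sum of the $\mathcal L_i$ is direct, so $\sum_i\dim\mathcal L_i\le n$.
\end{IEEEproof}

A single active user attains this bound. Our main result compares it with the capacity.

\begin{thm}\label{thm:main}
For every odd prime $q$, every $g\in[2,q-1]$ and every $K\ge2$,
\begin{equation}\label{eq:main}
g\Big(1-\frac{4(g-1)}{\log K}\Big)\le\frac{C_K(g)}{\log q}\le\frac{g^2}{2}.
\end{equation}
In particular,
\begin{equation*}
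\lim_{K\to\infty}C_K(2)=2\log q.
\end{equation*}
If $g\le q/2$ and $K\ge g^2/16$, then also $C_K(g)\ge\frac{g^2}{80\log g}\log q$. Both lower bounds are achieved by NQLC's.
\end{thm}

The proof is given in Sections \ref{sec:outer} and \ref{sec:code}. The last bound shows that, for $g\le q/2$, the quadratic growth in (\ref{eq:main}) is correct up to a logarithmic factor.

\begin{Remark}
The field must be prime. Over $\F_{q^2}$ with $g\notin\F_q$, restricting the inputs to $\F_q$ gives every user half of its point-to-point rate.
\end{Remark}

\subsection{Three Users}
Example 2 of \cite{SP} is the channel
\begin{equation*}
Y_1=X_1+N_1+N_2+N_3,\qquad Y_2=X_1+X_2+N_2+N_3,\qquad Y_3=2X_1+X_2+X_3+N_3,
\end{equation*}
with independent noises. User 1 operates at its point-to-point capacity $R_1^*=\log q-H(N_1+N_2+N_3)$, which we assume is positive. The capacities left over at the other two decoders are
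\begin{equation*}
\Delta_2=\log q-H(N_2+N_3)-R_1^*,\qquad \Delta_3=\log q-H(N_3)-R_1^*.
\end{equation*}
By \cite[Lemma 2]{SP}, $R_2\le\Delta_2$. For $0<R_2\le\Delta_2$, define the loss of user 3 as
\begin{equation*}
\lambda(R_2)=\Delta_3-\max\{R_3\,|\,(R_1^*,R_2,R_3)\text{ is achievable}\}.
\end{equation*}

\begin{thm}\label{thm:three}
Assume that $2N_3$ and $N_3$ have the same distribution, as is the case for $q$-ary symmetric noise. Let $0<R_2\le\Delta_2$.
\begin{enumerate}
\item If user 2 is restricted to coset codes, the loss is at least $R_2$.
\item For arbitrary codes, $\lambda(R_2)\ge R_2^2/(16\log q)$.
\item There is an absolute constant $x_0>0$ such that, for $R_2\le x_0R_1^*$, NQLC's give
\begin{equation*}
\lambda(R_2)\le 2R_2\,\frac{\log\log(R_1^*/R_2)}{\log(R_1^*/R_2)}.
\end{equation*}
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:three}.
\end{IEEEproof}

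So user 2 cannot communicate for free, but the cost per unit of rate tends to zero with $R_2$. For example, let $N_2=0$, so that $\Delta_2=\Delta_3=\Delta$. Coset codes give $R_2+R_3\le\Delta$. The true maximum of $R_2+R_3$ is always below $2\Delta$, and it is $(2-o(1))\Delta$ as $\Delta/R_1^*\to0$.

\section{New Outer Bounds}\label{sec:outer}
We begin with four properties of $\rho$. The first three are standard consequences of the submodularity of the entropy of sums \cite{KV,Mad}. The fourth is the output splitting step.

\begin{Lemma}\label{lem:rho}
For independent random vectors on $\F_q^n$, a nonzero $\alpha\in\F_q$, and $g\in[1,q-1]$:
\begin{enumerate}
\item[(a)] $\rho(\alpha\bX;\alpha\bA)=\rho(\bX;\bA)$ and $\rho(\bX;\bA+\bB)\le\rho(\bX;\bA)$.
\item[(b)] $\rho(\bX+\bX';\bA)\le\rho(\bX;\bA)+\rho(\bX';\bA)$.
\item[(c)] $\rho(\bX;\bA)\le\rho(\bX;\bB)+\rho(\bB;\bA)$.
\item[(d)] $\rho(g\bX;\bA_1+\dots+\bA_g)\le\sum_{l=1}^g\rho(\bX;\bA_l)$.
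\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Part (a) follows from the invertibility of scaling and from data processing. For (b), the left side equals $\rho(\bX;\bA)+\rho(\bX';\bA+\bX)$, and we apply (a). For (c), we apply (a) to the last term of
\begin{equation*}
H(\bX+\bA)\le H(\bX+\bA+\bB)=H(\bA)+\rho(\bB;\bA)+\rho(\bX;\bA+\bB).
\end{equation*}
For (d), note that $g\bX+\sum_l\bA_l=\sum_l(\bX+\bA_l)$. Hence the left side is at most
\begin{equation*}
I(\bX;\bX+\bA_1,\dots,\bX+\bA_g)\le\sum_lH(\bX+\bA_l)-\sum_lH(\bA_l).
\end{equation*}
\end{IEEEproof}

For $g=2$, we split the interference at decoder $j$ into the users before $j$ and the users after $j$:
\begin{equation}\label{eq:split}
\rho\Big(2\bX_j;\sum_{i\ne j}\bX_i\Big)\le\rho\Big(\bX_j;\sum_{i<j}\bX_i\Big)+\rho\Big(\bX_j;\sum_{i>j}\bX_i\Big).
\end{equation}
When we sum over $j$, each term on the right telescopes to $H(\sum_i\bX_i)\le n\log q$. This explains the factor two. For other gains, we order the users at random.

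Let $\bX_1,\dots,\bX_m$ be independent on $\F_q^n$, and let $\tau_1,\dots,\tau_m$ be i.i.d.\ uniform on $[0,1]$. Define
\begin{equation*}
f_j(t)=E_\tau\,\rho\Big(\bX_j;\sum_{i\ne j:\,\tau_i<t}\bX_i\Big),\qquad\phi_j=\int_0^1f_j(t)\,dt,\qquad w(g)=\max\{1,g^2/2\}.
\end{equation*}
Here $\rho$ is evaluated for fixed $\tau$ and then averaged. The number $\phi_j$ is the Shapley value of user $j$ for the entropy of subset sums, in the integral form of \cite{Owen}.

\begin{Lemma}\label{lem:order}
We have $\sum_j\phi_j=H(\sum_i\bX_i)\le n\log q$, and $\sum_jf_j(t)\le\frac{n\log q}{t}$ for $t\in(0,1]$. Moreover, for all $j$ and all $g\in[1,q-1]$,
\begin{equation}\label{eq:order}
\rho\Big(g\bX_j;\sum_{i\ne j}\bX_i\Big)\le w(g)\,\phi_j.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
Add the vectors one at a time, in increasing order of $\tau_i$. The entropy increments sum to $H(\sum_i\bX_i)$, and the increment due to $\bX_j$ has mean $\phi_j$. This is the first claim. By Lemma \ref{lem:rho}(a), $f_j$ is nonincreasing, so $tf_j(t)\le\phi_j$. This gives the second claim, and with $t=1$ it gives (\ref{eq:order}) for $g=1$.

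Let $g\ge2$. Partition $[0,1]$ into intervals of lengths $t_1,\dots,t_g$. Let $\bA_l$ be the sum of those $\bX_i$, $i\ne j$, for which $\tau_i$ lies in the $l$th interval. Applying Lemma \ref{lem:rho}(d) for fixed $\tau$ and averaging, we get
\begin{equation}\label{eq:times}
\rho\Big(g\bX_j;\sum_{i\ne j}\bX_i\Big)\le\sum_{l=1}^gf_j(t_l).
\end{equation}
There exist random variables $s_1,\dots,s_g$, each uniform on $[0,1]$, whose sum is the constant $g/2$. Indeed, let $s$ be uniform and let $\{\cdot\}$ denote the fractional part. We use copies of the pair $(s,1-s)$ and, if $g$ is odd, one triple $(s,\{s+\frac12\},1-\{2s\})$, whose sum is $3/2$. Set $t_l=2s_l/g$ in (\ref{eq:times}) and average. The right side becomes $g\cdot\frac g2\int_0^{2/g}f_j(t)\,dt\le\frac{g^2}{2}\phi_j$.
\end{IEEEproof}

\begin{thm}\label{thm:outer}
Let $(R_1,\dots,R_K)$ be achievable on a fully connected additive IC over $\F_q$, where $q$ is an odd prime and the noises are arbitrary.
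\begin{enumerate}
\item If all cross gains equal $1$ and $h_{jj}=g_j\in[1,q-1]$, then $\sum_jR_j/w(g_j)\le\log q$.
\item For any nonzero gains, $\sum_jR_j\le(q-1)\sqrt{2K}\,\log q$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Let $\bX_i$ be the codeword of user $i$, and let $\bW_j=\sum_{i\ne j}h_{ji}\bX_i$. By Fano's inequality and Lemma \ref{lem:rho}(a),
\begin{equation}\label{eq:fano}
nR_j\le\rho(h_{jj}\bX_j;\bW_j)+o(n).
\end{equation}
Part 1 now follows from Lemma \ref{lem:order}.

For part 2, let $w=(q-1)^2/2$, and let $\bX_i'$ be independent copies of the codewords. Fix $j$. Apply Lemma \ref{lem:order} to the vectors $h_{ji}\bX_i$, $i\ne j$, and call the resulting values $\phi_i^{(j)}$. Since $q$ is prime, $h_{jj}$ is a multiple of $h_{ji}$ by an integer in $[1,q-1]$. Hence
\begin{equation*}
\rho(h_{jj}\bX_i';\bW_j)\le\rho(h_{jj}\bX_i;\bW_j-h_{ji}\bX_i)\le w\,\phi_i^{(j)},\qquad\sum_{i\ne j}\phi_i^{(j)}\le n\log q.
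\end{equation*}
Let $\mathsf T$ be any set of users not containing $j$. Lemma \ref{lem:rho}(c) with $\bB=h_{jj}\sum_{i\in\mathsf T}\bX_i'$, followed by (a) and (b), gives
\begin{equation*}
\rho(h_{jj}\bX_j;\bW_j)\le\rho\Big(\bX_j;\sum_{i\in\mathsf T}\bX_i\Big)+w\sum_{i\in\mathsf T}\phi_i^{(j)}.
\end{equation*}
Average over $\mathsf T=\{i\ne j\,|\,\tau_i<t\}$. The right side is then at most $f_j(t)+twn\log q$, where $f_j$ is defined by the unscaled codewords $\bX_1,\dots,\bX_K$. Summing over $j$ and using (\ref{eq:fano}), we obtain
\begin{equation*}
\sum_jR_j\le\Big(\frac1t+Kwt\Big)\log q.
\end{equation*}
The choice $t=(Kw)^{-1/2}$ completes the proof.
\end{IEEEproof}

\section{Sparse Quasi Linear Codes}\label{sec:code}
The next lemma is the scheme of \cite[App.~B]{SP}, written for $K$ users. We use it with $k$ much larger than $n$. The matrix $G$ then compresses a sum of sparse vectors, in the manner of K\"orner and Marton \cite{KM}.

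\begin{Lemma}\label{lem:ach}
Consider an additive IC over $\F_q$. Let $U_1,\dots,U_K$ be independent on $\F_q$, and let $V_j=\sum_ih_{ji}U_i$. Suppose that $\kappa>0$ and $\kappa H(V_j)<\log q-H(Z_j)$ for all $j$. Then NQLC's achieve the rates $R_j=\kappa I(U_j;V_j)$.
\end{Lemma}
\begin{IEEEproof}
\textbf{Codebook Generation:} Let $k=\lfloor\kappa n\rfloor$, and choose $G$ uniformly among the $k\times n$ matrices. Independently, for each user $i$ and message $m$, draw $\mathbf u_i(m)\in\F_q^k$ with i.i.d.\ entries distributed as $U_i$.

\textbf{Encoding:} User $i$ sends $\mathbf u_i(M_i)G$. Decoder $j$ receives $\mathbf y_j=\mathbf v_jG+\mathbf z_j$, where $\mathbf v_j=\sum_ih_{ji}\mathbf u_i(M_i)$.

\textbf{Decoding:} Decoder $j$ first looks for the unique $\mathbf v\in A_\epsilon^k(V_j)$ such that $\mathbf y_j-\mathbf vG\in A_\epsilon^n(Z_j)$. The true vector passes this test with probability tending to one. Given $\mathbf v_j$ and $\mathbf z_j$, the vector $\mathbf y_j-\mathbf vG$ is uniform for each $\mathbf v\ne\mathbf v_j$. So a wrong vector passes with probability at most $|A_\epsilon^k(V_j)||A_\epsilon^n(Z_j)|q^{-n}$, which tends to zero for small $\epsilon$.

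Averaged over the other codebooks, $\mathbf v_j$ is the output of $k$ uses of the memoryless channel $P_{V_j|U_j}$ with input $\mathbf u_j(M_j)$. Joint typicality decoding therefore recovers $M_j$ at any rate below $\kappa I(U_j;V_j)$. Finally, we replace each atypical $\mathbf u_i(m)$ by a typical vector, so that all codewords belong to the NQLC's. This changes the average error probability by $o(1)$.
\end{IEEEproof}

We now describe the inputs for $g=2$. Each user marks a coordinate with probability $K^{-2}$. A marked coordinate usually appears as a $2$ at the user's own decoder. The other users can imitate this only by colliding, which also has probability of order $K^{-2}$. So a mark delivers about $2\log K$ nats. At every other decoder the mark appears as a $1$, among $1$'s of density about $1/K$, and it occupies only about $\log K$ nats. The next two lemmas make this precise.

\begin{Lemma}\label{lem:test}
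Let $U$ be Bernoulli($p$), $0<p\le1/2$, and let $a\in[0,1]$. Suppose that a random variable $V$ and a value $v$ satisfy $P(V=v|U=1)\ge1-a$ and $P(V=v|U=0)\le p/2$. Then
\begin{equation*}
I(U;V)\ge p\big((1-a)\log\tfrac1p-\log3\big).
\end{equation*}
\end{Lemma}
\begin{IEEEproof}
Let $\alpha=P(V=v|U=1)\ge1-a$ and $\beta=P(V=v)\le3p/2$. By data processing for the divergence,
\begin{equation*}
I(U;V)\ge pD(P_{V|U=1}\|P_V)\ge p\big(\alpha\log\tfrac1\beta-\log2\big)\ge p\big((1-a)\log\tfrac{2}{3p}-\log2\big).
\end{equation*}
The claim follows.
\end{IEEEproof}

\begin{Lemma}\label{lem:sparse}
Let $K\ge2$, $g\in[2,q-1]$, $a=K^{-1/(g-1)}$ and $p=a^g$. Let $U$ be Bernoulli($p$), let $B$ be an independent Binomial($K-1,p$) variable, and let $V=gU+B$, computed either in $\F_q$ or in $\mathbb Z$. Then
\begin{equation*}
\frac{K\,I(U;V)}{H(V)}\ge g\Big(1-\frac{4(g-1)}{\log K}\Big).
\end{equation*}
\end{Lemma}
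\begin{IEEEproof}
Let $L=\log\frac1a=\frac{\log K}{g-1}$. We may assume that $L>4$, since otherwise the claim is trivial. Note that $Kp=a$. We have
\begin{equation*}
P(V=g|U=1)\ge P(B=0)\ge1-a,\qquad P(V=g|U=0)\le P(B\ge g)\le\frac{a^g}{g!}\le\frac p2.
\end{equation*}
Since $aL\le1/e$ and $g\ge2$, Lemma \ref{lem:test} gives
\begin{equation*}
I(U;V)\ge p\big(gL-g/e-\log3\big)\ge pg(L-1).
\end{equation*}
Next, $B$ has mean at most $a$, and the geometric distribution maximizes entropy for a given mean. Hence $H(B)\le aL+(1+a)\log(1+a)\le a(L+2\log2)$. Also, $H(U)\le p(gL+1)\le a(2\log K+1)/K\le1.2a$. Therefore $H(V)\le H(B)+H(U)\le a(L+3)$. The ratio in the lemma is thus at least $g\frac{L-1}{L+3}\ge g(1-4/L)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The upper bound is part 1 of Theorem \ref{thm:outer}. For the lower bounds, take the $U_i$ in Lemma \ref{lem:ach} to be i.i.d., write $(U,V)=(U_1,V_1)$, and let $\kappa$ increase to $\log q/H(V)$. This gives
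\begin{equation}\label{eq:ratio}
C_K(g)\ge\frac{K\,I(U;V)}{H(V)}\log q.
\end{equation}
Together with Lemma \ref{lem:sparse}, this proves (\ref{eq:main}).

Now let $g\le q/2$. By silencing users, we may take $K=\lceil g^2/16\rceil$. Let the $U_i$ be Bernoulli($1/2$), and let $B$ be the integer $\sum_{i\ne1}U_i$. Its variance is at most $g^2/64$, so $|B-EB|<g/2$ with probability at least $15/16$. On this event, the integer $gU+B$ lies in a fixed open interval of length $2g\le q$. It is therefore determined by $V$, and it determines $U$. By Fano's inequality, $I(U;V)\ge\log2-h_b(1/16)>2/5$, where $h_b$ is the binary entropy function. Also, $H(V)\le\log(2K)\le2\log g$. Substituting in (\ref{eq:ratio}) gives the last bound.
\end{IEEEproof}

\begin{Remark}
For $g=2$, the outer bound is nearly tight for all tuples of small rates, equal or not. For large $M\le K$, any $M$ users can each achieve $r=\frac1M(2-\frac8{\log M})\log q$. Time-sharing then achieves every tuple with $\max_jR_j\le r$ and $\sum_jR_j\le(2-\frac8{\log M})\log q$.
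\end{Remark}

The proof also applies over the reals. Recall that the DoF are the limit superior, as the power $P$ tends to infinity, of the sum capacity divided by $\frac12\log P$.

\begin{Corollary}\label{cor:gauss}
Consider the real Gaussian IC $Y_j=2X_j+\sum_{i\ne j}X_i+Z_j$, with $K\ge2$ users, power $P$ per user and unit noise variance. Its sum capacity is at most $\log(1+2KP)$. Its DoF lie between $2-8/\log K$ and $2$.
\end{Corollary}
\begin{IEEEproof}
See Appendix \ref{app:gauss}.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}
The gain of quasi linear codes over linear codes was studied. For the noiseless IC over an odd prime field with direct gains $2$ and cross gains $1$, the gain tends to a factor of two as the number of users grows, and this is optimal among all codes. Our other bounds are not known to be tight, and three questions remain open. The first is the exact limit of $C_K(g)$ for $g\ge3$. The second is whether the factor $\sqrt K$ in Theorem \ref{thm:outer} can be replaced by a constant depending only on $q$. The third is the order of $\lambda(R_2)$ as $R_2\to0$, for which the two bounds in Theorem \ref{thm:three} do not match.

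\appendices
\section{Proof of Theorem \ref{thm:three}}\label{app:three}
\textbf{Converse:} Let $\bA=2\bX_1+\bN_3$. By assumption, $\bA$ has the same distribution as $2(\bX_1+\bN_3)$. Fano's inequality and Lemma \ref{lem:rho}(a) give, up to $o(n)$ terms,
\begin{align*}
nR_1^*&\le\rho(\bX_1;\bN_3)=H(\bA)-nH(N_3),\\
nR_2&\le\rho(\bX_2;\bX_1+\bN_3)=\rho(2\bX_2;\bA),\\
nR_3&\le n\log q-H(\bA+\bX_2)=n\log q-H(\bA)-\rho(\bX_2;\bA).
\end{align*}
Adding the first and third lines shows that
\begin{equation*}
\delta\triangleq\rho(\bX_2;\bA)\le n(\Delta_3-R_3)+o(n).
\end{equation*}
If $\bX_2$ is uniform on a coset, then $2\bX_2$ is distributed as a translate of $\bX_2$. Hence $\rho(2\bX_2;\bA)=\delta$, which proves part 1.

For a general code, we pass through an iterated sum, an idea used for difference sets in \cite{GHR}. Let $\bS_m$ be a sum of $m\ge0$ further independent copies of $\bX_2$. The increments $H(\bS_{m+1})-H(\bS_m)=\rho(\bX_2;\bS_m)$ are nonincreasing, so $\rho(\bX_2;\bS_m)\le n\log q/(m+1)$. By Lemma \ref{lem:rho}(c), (d) and (b),
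\begin{equation*}
\rho(2\bX_2;\bA)\le\rho(2\bX_2;\bS_{2m})+\rho(\bS_{2m};\bA)\le\frac{2n\log q}{m+1}+2m\delta.
\end{equation*}
Take $m=\lfloor\sqrt{n\log q/\delta}\rfloor$, or let $m\to\infty$ if $\delta=0$. We get $\rho(2\bX_2;\bA)\le4\sqrt{\delta n\log q}$. Hence $R_2^2\le16(\Delta_3-R_3)\log q$, which proves part 2.

\textbf{Choice of Inputs:} Let $\ell\ge4$, $p=e^{-\ell}$ and $a=1/\ell$. Choose $U_1$ so that $W=2U_1$ is Bernoulli($a$), and let $U_2$ be an independent Bernoulli($p$) variable. Define
\begin{align*}
I_2&=H(U_1+U_2)-H(U_1)=I(U_2;W+2U_2),\\
I_3&=H(2U_1+U_2)-H(U_1)=I(U_2;W+U_2).
\end{align*}
The event $W+2U_2=2$ has probability $1-a$ when $U_2=1$, and it is impossible when $U_2=0$. By Lemma \ref{lem:test},
\begin{equation*}
p(\ell-3)\le I_2\le H(U_2)\le p(\ell+1).
\end{equation*}
Next, $P(W+U_2=1)=a+p(1-2a)\ge a$. Keeping only the outcome $(W,U_2)=(0,1)$ in the conditional entropy, we find
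\begin{equation*}
H(U_2|W+U_2)\ge p(1-a)\log\frac ap\ge p(\ell-\log\ell-1).
\end{equation*}
Hence $I_3\le p(\log\ell+2)$.

Let $x=I_2/H(U_1)$ and $y=I_3/H(U_1)$. Since $1/\ell\le H(U_1)\le1$, we have $\log\frac1x=\ell-O(\log\ell)$, uniformly in $q$. So there is an absolute constant $\ell_0$ such that, for $\ell\ge\ell_0$,
\begin{equation}\label{eq:xy}
\frac yx\le\frac{\log\ell+2}{\ell-3}\le\frac{2\log\log(1/x)}{\log(1/x)}\le1.
\end{equation}
The quantity $x$ is continuous in $\ell$ and tends to zero. As $\ell$ ranges over $[\ell_0,\infty)$, it therefore takes every value in $(0,x_0]$, where $x_0=e^{-\ell_0}(\ell_0-3)$. We choose $\ell$ so that $x=R_2/R_1^*$.

\textbf{Coding:} Let $\kappa<R_1^*/H(U_1)$. Then $\kappa H(U_1)<R_1^*$, and
\begin{equation*}
\kappa H(U_1+U_2)<R_1^*+R_2\le\log q-H(N_2+N_3).
\end{equation*}
Decoders 1 and 2 do not hear user 3, so Lemma \ref{lem:ach} gives them the rates $\kappa H(U_1)$ and $\kappa I_2$.

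User 3 draws its codewords independently and uniformly from $\F_q^n$. Decoder 3 looks for the unique message $m$ such that $\mathbf y_3-\mathbf x_3(m)$ belongs to
\begin{equation*}
\{\mathbf vG+\mathbf z\,|\,\mathbf v\in A_\epsilon^k(2U_1+U_2),\ \mathbf z\in A^n_\epsilon(N_3)\}.
\end{equation*}
The true message passes with probability tending to one. For a wrong message, $\mathbf y_3-\mathbf x_3(m)$ is uniform and independent of $G$. By the union bound, decoding succeeds if $R_3<\log q-H(N_3)-\kappa H(2U_1+U_2)$.

As $\kappa$ increases to $R_1^*/H(U_1)$, the three rates tend to $(R_1^*,R_2,\Delta_3-R_2\,y/x)$. Part 3 now follows from (\ref{eq:xy}).

\section{Proof of Corollary \ref{cor:gauss}}\label{app:gauss}
Write the noise as $\bZ'+\bZ''$, where the two terms are independent and Gaussian with variance $1/2$ per coordinate. The output of decoder $j$ is the sum of $\sum_{i\le j}\bX_i+\bZ'$ and $\sum_{i\ge j}\bX_i+\bZ''$, which are independent given $\bX_j$. As in (\ref{eq:split}),
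\begin{equation*}
I(\bX_j;\mathbf Y_j)\le h\Big(\sum_{i\le j}\bX_i+\bZ'\Big)-h\Big(\sum_{i<j}\bX_i+\bZ'\Big)+h\Big(\sum_{i\ge j}\bX_i+\bZ''\Big)-h\Big(\sum_{i>j}\bX_i+\bZ''\Big),
\end{equation*}
where $h$ is differential entropy. The sum of the right side over $j$ equals $2[h(\sum_i\bX_i+\bZ')-h(\bZ')]$. The variances of the independent inputs add, so this is at most $n\log(1+2KP)$. Fano's inequality gives both upper bounds.

For the lower bound we use \cite[Prop.~1]{SB}. It states that, for independent real random variables $U_i$ taking finitely many values and for every $T>0$, the DoF of the Gaussian IC with gains $h_{ji}$ are at least
\begin{equation*}
\sum_j\Big[\min\Big\{\tfrac1TH\Big(\sum_ih_{ji}U_i\Big),1\Big\}-\min\Big\{\tfrac1TH\Big(\sum_{i\ne j}h_{ji}U_i\Big),1\Big\}\Big].
\end{equation*}
Take the $U_i$ to be Bernoulli($K^{-2}$), let $V=2U_1+\sum_{i\ne1}U_i$, and set $T=H(V)$. The expression becomes $KI(U_1;V)/H(V)$. By Lemma \ref{lem:sparse}, this is at least $2-8/\log K$.

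\end{document}
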